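# When Is the Profit Frontier of Order α a Profit Function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The profit frontier of order $\alpha$ of Zhou (2015) is the $\alpha$-quantile of profit among firms whose prices are no more favorable than a given price vector. We ask whether it is the profit function of some technology. Firms may have different technologies, provided these are independent of prices and allow shutting down. For mutually independent prices with smooth positive densities on intervals, the answer is yes for every industry if and only if there is one output, its price has a power distribution with exponent at most one, and the input prices are Pareto. We identify the dual technology. With a uniform output price, it is what a portfolio of firms can guarantee when any share $1-\alpha$ of the firms may fail to deliver. With $d_1\ge2$ outputs, convexity fails for some industry at every $\alpha\in(0,1)$. However, under concavity conditions on the price distributions, a convex function lies between the frontiers of orders $1-d_1(1-\alpha)$ and $\alpha$, and the factor $d_1$ is sharp. When quantities are observed, the duality yields a concave, outlier-resistant partial production frontier computed by linear programming. For one bounded output, $d_2$ inputs and fixed $\alpha$, its uniform estimation error has the minimax order $\sqrt{d_2/n}$, with no other condition on the distribution.

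**Keywords and phrases.** Profit function, partial frontier, duality, convexity of quantiles, data envelopment analysis.

**JEL classifications.** C14, C61, D24.

## 1 Introduction

A profit function is useful because it is dual to a technology. It is convex and homogeneous of degree one in prices, and its gradient gives supplies and input demands. A benchmark without these properties can imply a downward sloping supply curve, or change a firm's efficiency score when its prices and profit are all doubled.

Partial frontiers were introduced by Cazals et al. (2002) and Aragon et al. (2005) to reduce the influence of outliers on efficiency scores. Zhou (2015) carried the quantile version over to profits, called it the profit function of order $\alpha$, and studied a kernel estimator in the manner of Martins-Filho and Yao (2008). Whether this object is dual to any technology does not appear to have been asked.

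Earlier work on the shape of partial frontiers is mostly in quantity space. Aragon et al. (2005) give a condition for monotonicity, and Daouia and Simar (2005) impose monotonicity on the estimator. Daraio and Simar (2007) and Dai et al. (2022) impose convexity by an additional envelopment step. In price space, Aguiar et al. (2020) recover the profit functions of heterogeneous firms by assuming nested technologies, so that firms have the same ranking at all prices. We make no such assumption. Moreover, the frontier of order $\alpha$ pools firms that face different prices, so the question is nontrivial even when all firms are identical.

There is reason to expect a negative answer, because quantiles are not subadditive (Artzner et al., 1999). Known convexity results typically restrict the distribution of all the random data, often together with the probability level (Prékopa, 1995; Laguel et al., 2021; Gach and Hochgerner, 2026). For sums of integrable variables, subadditivity at every level forces comonotonicity (Chen et al., 2026, Remark 2). We show that one suitably distributed output price, together with the option to shut down and a condition on input prices, nevertheless makes every profit quantile convex, whatever the distribution of technologies.

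For independent prices with smooth densities, we determine exactly when the frontier is a profit function for all industries, and we find its technology. We also find the sharp loss of convexity caused by several outputs. The admissible price distributions are special, so observed prices will rarely qualify. An analyst who observes quantities can choose the benchmark prices, however, and this leads to an estimator that is both a quantile and an exact profit function in every sample.

Section 2 sets out the model and the estimator. Section 3 states the assumptions and results. Section 4 works through exact examples, and Section 5 concludes. Proofs and lemmas are in the appendix.

## 2 Model and Estimation

### 2.1 Profit frontier of order α

There are $d_1\ge1$ outputs and $d_2\ge1$ inputs. A *technology* is a compact set $T\subset\mathbb R_+^{d_1}\times\mathbb R_+^{d_2}$ containing the origin. Its profit function is

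$$\pi_T(p,w)=\max_{(y,x)\in T}(p\cdot y-w\cdot x).$$

This function is convex, homogeneous of degree one, nondecreasing in $p$ and nonincreasing in $w$. It satisfies $\pi_T(0,w)=0$ for $w\ge0$.

Let $Q=(P,W)$ be the prices faced by a randomly drawn firm. An *industry* is a random technology $T$, independent of $Q$, whose outputs are bounded by a constant. Profit is $\Pi=\pi_T(Q)$. The industry is *multiplicative* if $T=RT_0$ for a fixed technology $T_0$ and a random efficiency $R\in[0,1]$. In that case $\Pi=R\,\pi_{T_0}(Q)$, which is the usual deterministic frontier model.

For $q=(p,w)$ let $C_q=\{P\le p,\,W\ge w\}$, and let $\mu_q$ be the distribution of $Q$ given $C_q$. Following Zhou (2015), for $\alpha\in(0,1)$ put

$$F(s|q)=\mathcal P(\Pi\le s\mid C_q),\qquad \pi_\alpha(q)=\inf\{s\ge0:F(s|q)\ge\alpha\}.$$

By right continuity, for $s\ge0$,

$$\pi_\alpha(q)\le s\iff F(s|q)\ge\alpha. \tag{1}$$

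Prices will range over an open rectangle $S$. We call $\pi_\alpha$ *homogeneous* if $\pi_\alpha(tq)=t\pi_\alpha(q)$ whenever $q,tq\in S$. We call it *a profit function* if it agrees on $S$ with the profit function of some technology.

### 2.2 Estimation

Suppose there is one output. Let $Z$ be a random technology with output at most $B$, let $U$ be an independent uniform variable on $(0,1)$, and let $0<a\le1$. Define the benchmark

$$\pi^*_\alpha(p,w)=\inf\{s\ge0:\mathcal P(\pi_Z(pU^{1/a},w)\le s)\ge\alpha\},\qquad p>0,\ w\ge0. \tag{2}$$

We show below that $\pi_\alpha$ has this form under the admissible price distributions.

Now let $(Y_i,X_i)$, $i=1,\dots,n$, be observations of an output–input pair $(Y,X)$. For estimation we take $Z=\{0,(Y,X)\}$ and $a=1$. Thus each firm either runs its observed plan or shuts down, at an output price uniform on $(0,p)$. The probability in (2) and its sample version are

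$$F^*(s|p,w)=E\min\Big\{1,\frac{s+w\cdot X}{pY}\Big\},\qquad \hat F(s|p,w)=\frac1n\sum_{i=1}^n\min\Big\{1,\frac{s+w\cdot X_i}{pY_i}\Big\}, \tag{3}$$

where the minimum is $1$ if output is zero. Let $\hat\pi_\alpha(p,w)$ be the least $s\ge0$ with $\hat F(s|p,w)\ge\alpha$. The associated production frontiers are

$$\varphi_\alpha(x)=\inf_{w\ge0}\{\pi^*_\alpha(1,w)+w\cdot x\},\qquad \hat\varphi_\alpha(x)=\inf_{w\ge0}\{\hat\pi_\alpha(1,w)+w\cdot x\}. \tag{4}$$

Both are concave and nondecreasing on $\mathbb R_+^{d_2}$. No bandwidth is involved.

## 3 Characterization of $\pi_\alpha$

### 3.1 Assumptions

**Assumption 1.** *$Q$ has a density that is positive on $S=\prod_i(\underline p_i,\bar p_i)\times\prod_j(\underline w_j,\bar w_j)\subset\mathbb R_{++}^{d_1+d_2}$ and zero elsewhere. The upper endpoints may be infinite.*

**Assumption 2.** *The components of $Q$ are independent. The densities $g_i$ of $P_i$ and $h_j$ of $W_j$ are positive and continuously differentiable on their intervals.*

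Write $G_i(p)=\mathcal P(P_i\le p)$ and $H_j(w)=\mathcal P(W_j\ge w)$. Define the Mills ratios $m_i=G_i/g_i$ and $\nu_j=H_j/h_j$.

**Assumption 3.** *For all $i$ and $j$:*

**3A** *$\underline p_i=0$, $g_i$ is nonincreasing, and $m_i$ and $\nu_j$ are concave.*

**3B** *$G_i(p)=(p/\bar p_i)^{a_i}$ on $(0,\bar p_i)$ with $0<a_i\le1$, and $H_j(w)=(w/\underline w_j)^{-b_j}$ on $(\underline w_j,\infty)$ with $b_j>0$.*

Assumption 3B implies 3A, since it gives $m_i(p)=p/a_i$ and $\nu_j(w)=w/b_j$. Assumption 3A also allows uniform and exponential input prices. Neither restricts the industry.

### 3.2 Convexity and duality

We begin with necessary conditions. They follow from a single order $\alpha$ and from multiplicative industries alone.

**Proposition 1.** *Under Assumption 1, fix $\alpha\in(0,1)$ and suppose $\pi_\alpha$ is convex on $S$ for every multiplicative industry. Then $d_1=1$. If Assumption 2 also holds, then $\underline p_1=0$, $g_1$ is nonincreasing and $m_1$ is concave.*

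**Proposition 2.** *Under Assumption 1, fix $\alpha\in(0,1)$ and suppose $\pi_\alpha$ is homogeneous for every multiplicative industry. Then $\underline p_i=0$ and $\bar w_j=\infty$ for all $i,j$. If Assumption 2 also holds, then $G_i(p)=(p/\bar p_i)^{a_i}$ and $H_j(w)=(w/\underline w_j)^{-b_j}$ for some $a_i,b_j>0$.*

In particular, homogeneity cannot be guaranteed when prices fill a compact rectangle. The next theorem shows that, when the $\nu_j$ are concave, the conditions of Proposition 1 are also sufficient. It also measures the failure of convexity with several outputs.

**Theorem 1.** *Let Assumption 1 hold, let $\alpha\in(0,1)$, and suppose $\alpha_*=1-d_1(1-\alpha)>0$.*

*(i) Under Assumptions 2 and 3A, for every industry and every finite convex combination of points $q^k\in S$,*

$$\pi_{\alpha_*}\Big(\sum_kt_kq^k\Big)\le\sum_kt_k\,\pi_\alpha(q^k). \tag{5}$$

*Hence the convex envelope of $\pi_\alpha$ on $S$ lies between $\pi_{\alpha_*}$ and $\pi_\alpha$. If $d_1=1$, then $\pi_\alpha$ is convex for every $\alpha\in(0,1)$.*

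*(ii) For every price distribution satisfying Assumption 1 and every $\beta\in(\alpha_*,1)$, there is an industry for which (5) fails with $\beta$ in place of $\alpha_*$.*

A union bound and Carathéodory's theorem would give only the factor $d_1+d_2+1$. Theorem 1 shows that the number of inputs plays no role, and that no price distribution improves on the factor $d_1$.

We next identify the technology behind (2). A *portfolio* consists of a measurable selection $(Y,X)\in Z$ and a random weight $\lambda\ge0$, with $E\lambda\le1$ and $E[\lambda X]$ finite. A *delivery pattern* is a random variable $\delta\in[0,1]$ with $E\delta^a\ge\alpha$. It gives the fraction of planned output that each firm delivers. Define

$$T_\alpha=\Big\{\Big(\inf_\delta E[\delta\lambda Y],\ E[\lambda X]\Big):(Y,X,\lambda)\text{ is a portfolio}\Big\},$$

where the infimum is over delivery patterns.

**Theorem 2.** *Let $d_1=1$, $0<a\le1$ and $\alpha\in(0,1)$.*

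*(i) For every $Z$ as in (2) and all strictly positive $(p,w)$,*

$$\pi^*_\alpha(p,w)=\sup_{(y,x)\in T_\alpha}(py-w\cdot x).$$

*If the inputs in $Z$ are bounded by a constant, this holds for all $w\ge0$.*

*(ii) Under Assumptions 1, 2 and 3B, $\pi_\alpha=\pi^*_\alpha$ on $S$, with $a=a_1$ and*

$$Z=\{(y,\xi_1x_1,\dots,\xi_{d_2}x_{d_2}):(y,x)\in T\}.$$

*Here the $\xi_j$ are independent of each other and of $T$, with $\mathcal P(\xi_j\ge t)=t^{-b_j}$ for $t\ge1$.*

When $a=1$, the worst delivery pattern removes the share $1-\alpha$ of firms that contribute most output to the portfolio, while all inputs are still used. The $\alpha$-quantile of profit is therefore the largest profit that can be guaranteed against such failures.

The preceding results answer the question in the title.

**Theorem 3.** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) For every industry and every $\alpha\in(0,1)$, $\pi_\alpha$ is a profit function.*

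*(b) For some $\alpha\in(0,1)$, $\pi_\alpha$ is convex and homogeneous for every multiplicative industry.*

*(c) $d_1=1$ and Assumption 3B holds.*

### 3.3 Properties of the estimator

**Theorem 4.** *Let $(Y_i,X_i)$ be independent and identically distributed on $[0,B]\times\mathbb R_+^{d_2}$, and let $\alpha\in(0,1)$.*

*(i) In every sample, $\hat\pi_\alpha$ is a profit function, and for $x\ge0$*

$$\hat\varphi_\alpha(x)=\max\Big\{\sum_{i=1}^n\min(\lambda_iY_i,c)-n(1-\alpha)c:\ \lambda\ge0,\ c\ge0,\ \sum_i\lambda_i\le1,\ \sum_i\lambda_iX_i\le x\Big\}. \tag{6}$$

*(ii) If $k<n\min(\alpha,1-\alpha)$ observations are replaced by arbitrary nonnegative vectors, the new estimate lies between the original $\hat\varphi_{\alpha-k/n}$ and $\hat\varphi_{\alpha+k/n}$.*

*(iii) There is an absolute constant $C$ such that, for $\eta\in(0,1)$, with probability at least $1-\eta$ and simultaneously for all $\alpha$,*

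$$\sup_{x\ge0}|\hat\varphi_\alpha(x)-\varphi_\alpha(x)|\le\sup_{w\ge0}|\hat\pi_\alpha(1,w)-\pi^*_\alpha(1,w)|\le\frac{B}{1-\alpha}\left(C\sqrt{\frac{d_2}n}+\sqrt{\frac{\log(1/\eta)}{2n}}\right).$$

*(iv) There is an absolute constant $c_0>0$ such that, for $n\ge d_2\ge2$, every estimator of $\varphi_\alpha$ has expected uniform error at least $c_0B\alpha(1-\alpha)\sqrt{d_2/n}$ under some distribution on $[0,B]\times\mathbb R_+^{d_2}$.*

When $n(1-\alpha)$ is an integer, (6) is data envelopment analysis (DEA) under nonincreasing returns, with the $n(1-\alpha)$ largest contributions $\lambda_iY_i$ deleted. As an optimization problem, it is an instance of the budgeted uncertainty model of Bertsimas and Sim (2004), which has been applied to imprecise data in DEA (Sadjadi and Omrani, 2008). What we add is its exact duality with a quantile, from which parts (ii) and (iii) follow.

For estimators that condition on an orthant, precision and resistance to outliers depend on how many observations fall in that orthant (Daouia et al., 2008; Daouia and Gijbels, 2011; Zhou, 2015). Parts (ii) and (iii) hold at all input vectors and need no density. The target $\varphi_\alpha$ differs from the frontier of Aragon et al. (2005), and the bound concerns this target rather than the full frontier.

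## 4 Numerical Examples

### 4.1 Setup

All values in this section are exact. In the first design, half of the firms have the plan $(Y,X)=(1,0)$ and half have $(2,1)$, and we use (3). In the second, the sample consists of these two plans and an outlier $(M,0)$ with $M\ge2$. In the third, there are two outputs with independent prices uniform on $(0,1)$, and every firm has profit $\max(p_1,p_2)$.

### 4.2 Results and Analysis

In the first design,

$$\pi^*_{1/2}(p,w)=\tfrac13(2p-w)_+,\qquad \pi^*_{3/4}(p,w)=\max\{p-w/3,\ p/2\}.$$

Table 1 compares these functions with the lower median of profit when all firms face exactly $(p,w)$.

Table 1: Profit benchmarks at $p=1$

| $w$ | 0 | 1/2 | 1 | 3/2 | 2 |
|---|---|---|---|---|---|
| Median at $(1,w)$ | 1 | 1 | 1 | 1/2 | 0 |
| $\pi^*_{1/2}(1,w)$ | 2/3 | 1/2 | 1/3 | 1/6 | 0 |
| $\pi^*_{3/4}(1,w)$ | 1 | 5/6 | 2/3 | 1/2 | 1/2 |

The ordinary median is not convex. In contrast, $\pi^*_{1/2}$ is the profit function of the plan $(2/3,1/3)$ with the option to shut down. This plan puts weights $2/3$ and $1/3$ on the two types, so that output $2/3$ remains whichever type fails.

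In the second design, DEA estimates the frontier at $x=1$ by $M$. Our estimate is $\hat\varphi_{2/3}(1)=2M/(M+2)$, which stays below the uncontaminated DEA value $2$.

In the third design, $\pi_\alpha=\max\{\alpha p_1,\alpha p_2,\sqrt{\alpha p_1p_2}\}$. When $\alpha<p_1/p_2<1/\alpha$, the implied supply of the first output is $\frac12\sqrt{\alpha p_2/p_1}$. It falls as its own price rises, although all firms are identical and efficient.

## 5 Conclusion and Discussion

For independent prices with smooth densities, we have determined when the profit frontier of order $\alpha$ is a profit function for every industry, and we have identified its technology. The conditions on prices are restrictive, so derivatives of an estimated $\pi_\alpha$ should not in general be read as supplies and demands. With quantity data and one output, the analyst can impose suitable benchmark prices, and the result is the linear program (6).

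Two questions remain. For dependent prices we have only the necessary conditions in Propositions 1 and 2. We also do not know whether concavity of the $\nu_j$ is necessary for convexity when homogeneity is not required.

## Appendix - Proofs and auxiliary lemmas

**Lemma 1.** *Let Assumption 1 hold and fix $\alpha\in(0,1)$. Let $\pi$ be the profit function of a technology, with $\pi>0$ on $S$. For finitely many $r_l>0$ and probabilities $\gamma_l$ summing to one, put*

$$\Lambda(s,q)=\sum_l\gamma_l\,\mu_q(r_l\pi\le s),\qquad s>0,\ q\in S.$$

*If $\pi_\alpha$ is convex for every multiplicative industry, then $\Lambda$ is quasiconcave. If $\pi_\alpha$ is homogeneous for every multiplicative industry, then $\Lambda(ts,tq)=\Lambda(s,q)$ whenever $q,tq\in S$.*

*Proof.* Fix $c\in(0,1)$, and let $\kappa=\min(\alpha,1-\alpha)$ and $K>\max_lr_l$. Consider the multiplicative industry with full profit function $K\pi$ in which $R=0$ with probability $\alpha-\kappa c$, $R=r_l/K$ with probability $\kappa\gamma_l$, and $R=1$ with the remaining probability $\kappa'=1-\alpha-\kappa(1-c)\ge0$. Its conditional distribution function is

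$$F_K(s|q)=\alpha+\kappa(\Lambda(s,q)-c)+\kappa'\mu_q(\pi\le s/K).$$

The last term decreases to zero as $K\to\infty$. Hence $\{\Lambda\ge c\}=\bigcap_K\{F_K\ge\alpha\}$. By (1), this is an intersection of epigraphs of frontiers of order $\alpha$, restricted to $s>0$. In the first case it is convex. In the second case it contains $(ts,tq)$ exactly when it contains $(s,q)$. Since $c$ is arbitrary, both claims follow. □

**Proposition 1** *Proof.* Suppose $d_1\ge2$. Fix $q^*\in S$ and $\tau_i\in(\underline p_i,p^*_i)$ for $i=1,2$. Obtain $q^0,q^1,q^2$ from $q^*$ by replacing its first two coordinates with $(\tau_1,\tau_2)$, $(p_1^*,\tau_2)$ and $(\tau_1,p_2^*)$, respectively. Take $\pi=\max(p_1/\tau_1,p_2/\tau_2)$. On the segment from $q^1$ to $q^2$ we have $\mu_q(\pi\le1)=\mathcal P(C_{q^0})/\mathcal P(C_q)$. Lemma 1 gives

$$\mathcal P(C_{(q^1+q^2)/2})\le\max\{\mathcal P(C_{q^1}),\mathcal P(C_{q^2})\}.$$

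As $\tau_i\downarrow\underline p_i$, the right side tends to zero and the left side has a positive limit. Hence $d_1=1$.

Now impose Assumption 2 and drop the output index. For $\pi=p$ and $c\in(0,1)$, the set $\{\mu_q(\pi\le s)\ge c\}$ is the epigraph of $G^{-1}(cG(p))$. This function of $p$ is therefore convex. It follows that

$$m(p)=\lim_{c\uparrow1}\frac{p-G^{-1}(cG(p))}{1-c}$$

is concave.

It remains to show that $G$, which is zero up to $\underline p$, is concave on $(0,\bar p)$. This gives both $\underline p=0$ and the monotonicity of $g$. We use the idea, from Debreu and Koopmans (1982), that quasiconcavity of a sum constrains the curvature of its terms.

Let $0<s_0<s_1<\bar p$. Choose $w^*\in(\underline w_1,\bar w_1)$, $x>0$ and $p$ with $\max(s_1,\underline p)<xw^*<p<\bar p$. Apply Lemma 1 to $\pi=\max\{K^2(p-xw_1),p\}$, with $r_1=1/K$, $r_2=1$ and weights proportional to $1$ and $\varepsilon>0$. Let $K\to\infty$. Pointwise limits preserve quasiconcavity, so

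$$\mu_q(P\le xW_1)+\varepsilon\,\mu_q(P\le\min(s,xW_1))$$

is quasiconcave in $(s,q)$. Hold all prices but $w_1$ fixed. For $s\in[s_0,s_1]$ and $w_1$ near $w^*$, this function equals $\psi(w_1)+\varepsilon\chi(s)$, where

$$\chi(s)=\frac{G(\min(s,p))}{G(p)},\qquad \psi(w_1)=E[\chi(xW_1)\mid W_1\ge w_1].$$

Differentiation gives $\psi'(w^*)=(\psi(w^*)-\chi(xw^*))/\nu_1(w^*)$. This is positive because $\chi$ is nondecreasing and strictly increasing near $xw^*$.

At the two points $(s_l,\ w^*-\varepsilon\chi(s_l)/\psi'(w^*))$, $l=0,1$, the function equals $\psi(w^*)+o(\varepsilon)$. At their midpoint it equals

$$\psi(w^*)+\varepsilon\Big[\chi\Big(\frac{s_0+s_1}2\Big)-\frac{\chi(s_0)+\chi(s_1)}2\Big]+o(\varepsilon).$$

Quasiconcavity forces the bracket to be nonnegative. Thus $G$ is midpoint concave and, being continuous, concave. □

**Proposition 2** *Proof.* Let $q,tq\in S$, and let $\mu'$ be the distribution of $Q/t$ given $C_{tq}$. For finitely many nonnegative vectors $(y^k,x^k)$, take

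$$\pi=\max\{\varepsilon p_1,\ \max_k(p\cdot y^k-w\cdot x^k)\}.$$

Lemma 1 gives $\mu'(\pi\le1)=\mu_q(\pi\le1)$. For small $\varepsilon$, the term $\varepsilon p_1$ affects neither side. So $\mu'$ and $\mu_q$ agree on all finite intersections of sets $\{p\cdot y-w\cdot x\le c\}$ with $y,x\ge0$ and $c>0$.

These sets generate the Borel sets of $\mathbb R_{++}^{d_1+d_2}$. Indeed, they make each $p_i$ measurable, and letting $c\downarrow0$ makes each $p_1/w_j$ measurable. By Dynkin's theorem, $\mu'=\mu_q$.

Comparing supports for some $t\ne1$ gives $\underline p_i/t=\underline p_i$ and $\bar w_j/t=\bar w_j$. Hence $\underline p_i=0$ and $\bar w_j=\infty$.

Under Assumption 2, compare the marginal densities of $\mu'$ and $\mu_q$ at the endpoints $p_i$ and $w_j$. This gives $m_i(tp_i)=t\,m_i(p_i)$ and $\nu_j(tw_j)=t\,\nu_j(w_j)$ for $t$ near one. Thus $m_i(p)/p$ and $\nu_j(w)/w$ are locally constant, and hence equal to constants $1/a_i$ and $1/b_j$. Integrating $(\log G_i)'=a_i/p$ and $(\log H_j)'=-b_j/w$ gives the result. □

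Theorem 1 requires two more lemmas. Under Assumptions 2 and 3A, define

$$\rho_i(p,u)=G_i^{-1}(uG_i(p)),\quad u\in[0,1],\qquad \sigma_j(w,v)=H_j^{-1}(vH_j(w)),\quad v\in(0,1),$$

with $\rho_i(p,0)=0$. Let $\rho$ and $\sigma$ apply these maps coordinatewise. If $U$ and $V$ are independent and uniform on unit cubes, then $(\rho(p,U),\sigma(w,V))$ has distribution $\mu_q$.

**Lemma 2.** *Under Assumptions 1, 2 and 3A:*

*(a) $\sigma_j(\cdot,v)$ is concave.*

*(b) For any finite convex combination $\sum_kt_kp^k$ of points of $(0,\bar p_i)$, there are weights $\theta_k\ge0$ summing to one such that, for all $u_k\in[0,1]$,*

$$\rho_i\Big(\sum_kt_kp^k,\ \sum_k\theta_ku_k\Big)\le\sum_kt_k\,\rho_i(p^k,u_k).$$

The weights do not depend on the $u_k$. This is what will allow us to average over firms.

*Proof.* We drop the indices $i$ and $j$.

(a) Differentiating $\log H(\sigma)=\log v+\log H(w)$ gives $\partial_w\sigma=\nu(\sigma)/\nu(w)$. Hence

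$$\partial_w^2\sigma=\frac{\nu(\sigma)\,(\nu'(\sigma)-\nu'(w))}{\nu(w)^2}\le0,$$

because $\sigma\ge w$ and $\nu$ is concave.

(b) By induction, it suffices to treat two points $p^0,p^1$. For $t\in[0,1]$ let

$$p(t)=(1-t)p^0+tp^1,\qquad \theta(t)=\frac{\int_0^tm(p(\tau))^{-2}\,d\tau}{\int_0^1m(p(\tau))^{-2}\,d\tau},\qquad u(t)=(1-\theta(t))u_0+\theta(t)u_1.$$

It is enough to show that the continuous function $r(t)=\rho(p(t),u(t))$ is convex. This is trivial if $u_0=u_1=0$. Otherwise $u>0$ on $(0,1)$, and we put $v=u'/u$ and $z=p'/m(p)$.

From $\log G(r)=\log u+\log G(p)$ we get $r'=m(r)(v+z)$. The choice of $\theta$ gives $u''=-2m'(p)zu'$. Therefore $v'=-2m'(p)zv-v^2$, while $z'=-m'(p)z^2$. Combining these,

$$\frac{r''}{m(r)}=\big(m'(r)-m'(p)\big)(v+z)^2+\big(m'(p)-1\big)v^2.$$

The first term is nonnegative because $r\le p$ and $m$ is concave. The second is nonnegative because $m'=1-Gg'/g^2\ge1$. □

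A set $A\subset[0,1]^d$ is a *lower set* if $u\in A$ and $0\le u'\le u$ imply $u'\in A$. We write $|A|$ for its volume. The next lemma is proved by slicing, as in inductive proofs of inequalities of Brunn–Minkowski type (see Gardner, 2002).

**Lemma 3.** *Let $A_1,\dots,A_L\subset[0,1]^d$ be nonempty closed lower sets. Let $\theta_{ki}\ge0$ satisfy $\sum_k\theta_{ki}=1$ for each $i$. Suppose a closed set $A\subset[0,1]^d$ contains the point $(\sum_k\theta_{ki}u^k_i)_{i\le d}$ whenever $u^k\in A_k$ for all $k$. Then*

$$1-|A|\le\sum_k\Big(\sum_{i=1}^d\theta_{ki}\Big)(1-|A_k|).$$

*Proof.* We use induction on $d$. For $d=0$ all the sets have volume one.

For $d\ge1$, write $A(z)$ for the section of $A$ at last coordinate $z$, and similarly for $A_k$. Let $\ell_k$ be the largest last coordinate in $A_k$, and put

$$\ell=\sum_k\theta_{kd}\ell_k,\qquad v_k=\int_0^1|A_k(\tau\ell_k)|\,d\tau,\qquad \omega_k=\sum_{i<d}\theta_{ki}.$$

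Then $|A_k|=\ell_kv_k$, so both $\ell_k$ and $v_k$ are at least $|A_k|$.

For each $\tau\in[0,1]$, the sections $A_k(\tau\ell_k)$ and $A(\tau\ell)$ satisfy the hypotheses in dimension $d-1$. Hence

$$1-|A|\le1-\ell+\ell\int_0^1(1-|A(\tau\ell)|)\,d\tau\le\sum_k\theta_{kd}(1-\ell_k)+\sum_k\omega_k(1-v_k).$$

The right side is at most $\sum_k(\theta_{kd}+\omega_k)(1-|A_k|)$. □

**Theorem 1** *Proof.* (i) Put $s_k=\pi_\alpha(q^k)$, $s=\sum_kt_ks_k$ and $q=(p,w)=\sum_kt_kq^k$. For each output $i$, let $\theta_{ki}$ be the nonrandom weights from Lemma 2(b). Take $V$ independent of $T$, and define the random sets

$$A_k=\{u\in[0,1]^{d_1}:\pi_T(\rho(p^k,u),\sigma(w^k,V))\le s_k\}.$$

Define $A$ in the same way from $(s,q)$. These are closed lower sets, and they contain $0$ because $\pi_T(0,\cdot)=0$. Moreover, $E|A_k|=F(s_k|q^k)\ge\alpha$ and $E|A|=F(s|q)$.

Let $u^k\in A_k$ and $u_i=\sum_k\theta_{ki}u_i^k$. Lemma 2 gives

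$$\rho(p,u)\le\sum_kt_k\rho(p^k,u^k),\qquad \sigma(w,V)\ge\sum_kt_k\sigma(w^k,V).$$

Monotonicity and convexity of $\pi_T$ then give $u\in A$. So Lemma 3 applies to every realization of $(T,V)$. Taking expectations,

$$1-F(s|q)\le\sum_k\sum_i\theta_{ki}(1-\alpha)=d_1(1-\alpha).$$

By (1), this is (5).

(ii) Fix $(p^*,w)\in S$ and $\tau_i\in(\underline p_i,p_i^*)$. For each $i\le d_1$, let a share $1-\alpha$ of firms have profit function $p_i/\tau_i$, and call them type $i$. The remaining firms have zero profit.

For $k\le d_1$, let $q^k$ have input prices $w$, $k$-th output price $p_k^*$, and $i$-th output price $\tau_i$ for $i\ne k$. On $C_{q^k}$ only firms of type $k$ can earn more than one. Hence $\pi_\alpha(q^k)\le1$.

At the average $q$ of the $q^k$,

$$1-F(1|q)=(1-\alpha)\sum_i\mu_q(P_i>\tau_i).$$

Let all $\tau_i\downarrow\underline p_i$. Then $\mathcal P(C_q)$ stays bounded away from zero while $\mathcal P(P_i\le\tau_i)\to0$. Hence $F(1|q)\to\alpha_*<\beta$, and eventually $\pi_\beta(q)>1$. □

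**Theorem 2** *Proof.* (i) Fix $(p,w)$. For $s\ge0$ let

$$\delta_s=\max\{r\in[0,1]:\pi_Z(pr,w)\le s\}.$$

The probability in (2) equals $\mathcal P(U^{1/a}\le\delta_s)=E\delta_s^a$.

First take $s=\pi^*_\alpha(p,w)$. Then $\delta_s$ is a delivery pattern, and every selection satisfies $p\delta_sY-w\cdot X\le s$. So every $(y,x)\in T_\alpha$ satisfies

$$py-w\cdot x\le E[\lambda(p\delta_sY-w\cdot X)]\le s.$$

Since $0\in T_\alpha$, this settles the case $\pi^*_\alpha(p,w)=0$.

Now let $0<s<\pi^*_\alpha(p,w)$. Then $E\delta_s^a<\alpha$, so $D=\{\delta_s<1\}$ has positive probability. A function that is continuous in the choice variable and measurable in the state has a measurable maximizer over a random compact set (Aliprantis and Border, 2006, Theorem 18.19). Let $(Y,X)\in Z$ be such a maximizer of profit at prices $(p\delta_s,w)$.

On $D$, continuity gives $p\delta_sY-w\cdot X=s$. It follows that $Y\ge s/p$, $\delta_s\ge s/(pB)$ and $w\cdot X\le pB$ on $D$. Set $\lambda=c\,\delta_s^{a-1}/Y$ on $D$ and $\lambda=0$ elsewhere, with $c>0$ chosen so that $E\lambda=1$. Both $\lambda$ and $\lambda X$ are bounded, so we have a portfolio.

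For any delivery pattern $\delta$,

$$\delta^a-\delta_s^a\le\frac ac\,\lambda Y(\delta-\delta_s).$$

On $D$ this is the tangent inequality for the concave function $r^a$. Off $D$ it holds because $\delta\le1=\delta_s$. The left side has positive expectation, so $E[\delta\lambda Y]\ge E[\delta_s\lambda Y]$. The point of $T_\alpha$ given by this portfolio therefore earns at least $E[\lambda(p\delta_sY-w\cdot X)]=s$. Now let $s\uparrow\pi^*_\alpha(p,w)$.

(ii) Under Assumption 3B, $\mu_q$ is the distribution of $(pU^{1/a},w_1\xi_1,\dots,w_{d_2}\xi_{d_2})$. The value of $\pi_T$ at this vector is $\pi_Z(pU^{1/a},w)$. □

**Theorem 3** *Proof.* Clearly (a) implies (b).

Under (b), Proposition 2 gives the power and Pareto forms. Proposition 1 gives $d_1=1$ and a nonincreasing $g_1$, that is, $a_1\le1$. This is (c).

Under (c), Theorem 2 expresses $\pi_\alpha$ as the supremum of profit over $T_\alpha$, where outputs are at most some constant $B$. Points with $\underline w\cdot x>\bar pB$ lose money at all prices in $S$ and may be discarded. The closure of the remaining set is compact and contains the origin. This proves (a). □

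**Theorem 4** *Proof.* (i) Apply Theorem 2(i) to the uniform distribution on the $n$ observations, and absorb the factor $1/n$ into the weights. The resulting $T_\alpha$ is bounded, so $\hat\pi_\alpha$ is the profit function of its closure. For $z_i=\lambda_iY_i$, linear programming duality gives

$$\min\Big\{\sum_i\delta_iz_i:\delta\in[0,1]^n,\ \sum_i\delta_i\ge n\alpha\Big\}=\max_{c\ge0}\Big\{\sum_i\min(z_i,c)-n(1-\alpha)c\Big\}.$$

Thus $\hat\pi_\alpha(1,w)+w\cdot x$ is the Lagrangian dual function of (6) for the constraint $\sum_i\lambda_iX_i\le x$. Problem (6) is a feasible and bounded linear program, so its value equals the infimum in (4).

(ii) The replacement changes $\hat F$ by at most $k/n$ everywhere. The new $\hat\pi_\alpha$ therefore lies between the original $\hat\pi_{\alpha-k/n}$ and $\hat\pi_{\alpha+k/n}$, and (4) preserves this order.

(iii) The first inequality is immediate from (4). For the second, set $p=1$ and $\Delta=\sup_{s,w\ge0}|\hat F-F^*|$. For $s\ge0$,

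$$F^*(s|1,w)=\int_0^1\mathcal P(uY-w\cdot X\le s)\,du,$$

and $\hat F$ has the same form under the empirical distribution. So $\Delta$ is at most the largest empirical discrepancy over half-spaces of $\mathbb R^{d_2+1}$, a class of VC dimension $d_2+2$.

For a class of VC dimension $v$, the expected discrepancy is at most an absolute constant times $\sqrt{v/n}$ (Vershynin, 2018, Theorem 8.3.23). One observation changes $\Delta$ by at most $1/n$. The bounded differences inequality therefore gives, with probability at least $1-\eta$,

$$\Delta\le C\sqrt{d_2/n}+\sqrt{\log(1/\eta)/(2n)}.$$

For $0\le h\le B$, $0<Y\le B$ and $z\ge0$, we have $(1-z-h/Y)_+\le(1-h/B)(1-z)_+$. Taking $z=(s+w\cdot X)/Y$ in (3) yields

$$1-\hat F(s+h|1,w)\le(1-h/B)\,(1-\hat F(s|1,w)),$$

and the same inequality for $F^*$. Take $s=\pi^*_\alpha(1,w)$ and $h=B\Delta/(1-\alpha+\Delta)$. The right side is then at most $(1-h/B)(1-\alpha+\Delta)=1-\alpha$. Hence $\hat\pi_\alpha(1,w)\le\pi^*_\alpha(1,w)+h$. Exchanging $\hat F$ and $F^*$ gives the reverse bound. Finally, $h\le B\Delta/(1-\alpha)$.

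(iv) By scaling, take $B=1$. For a probability vector $\gamma$ on $\{1,\dots,d_2\}$, let $Y=1$, let $X=0$ with probability $1-\alpha/2$, and let $X$ be the $j$-th unit vector with probability $\alpha\gamma_j/2$. For a set $J$ with indicator vector $1_J$, put

$$\kappa_J=\mathcal P(X\le1_J)=1-\frac\alpha2+\frac\alpha2\gamma(J).$$

For all $s,w\ge0$ we have $1-F^*(s|1,w)\ge\kappa_J(1-s-w\cdot1_J)_+$, with equality when $w=1_{J^c}$. Hence

$$\varphi_\alpha(1_J)=1-(1-\alpha)/\kappa_J.$$

The uniform distance between the frontiers for $\gamma$ and $\gamma'$ is therefore at least $\frac12\alpha(1-\alpha)\max_J|\gamma(J)-\gamma'(J)|$.

Let $K=\lfloor d_2/2\rfloor$ and $\varepsilon=\frac14\sqrt{K/n}$. For $\tau\in\{-1,1\}^K$ set

$$\gamma_{2j-1}=\frac{1+\varepsilon\tau_j}{2K},\qquad \gamma_{2j}=\frac{1-\varepsilon\tau_j}{2K},\qquad j\le K,$$

with any remaining coordinate zero. The distance between two of these frontiers is at least $\alpha(1-\alpha)\varepsilon/(2K)$ times the Hamming distance between their indices. For indices differing in one place, the squared Hellinger distance between the sample distributions is at most $2n\varepsilon^2/K=1/8$.

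Under this Hellinger bound, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a worst-case expected Hamming error of at least $\frac K2(1-\sqrt{1/8})\ge K/4$ for every estimator of $\tau$. Given an estimator of $\varphi_\alpha$, choosing the nearest of the $2^K$ frontiers at most doubles its error. Its worst-case expected error is therefore at least $\alpha(1-\alpha)\varepsilon/16$. Since $K\ge d_2/3$, the result follows. □
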